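\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\sat}{\mathrm{sat}}
\allowdisplaybreaks

\begin{document}
\title{Exact Prescribed-Time $H_\infty$ Control of Linear Systems: Optimal Attenuation Level and Lipschitz Time-Invariant Output Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how well disturbances and measurement noise can be attenuated when output feedback must bring a linear plant to rest by a prescribed time $T$. The plant is controllable and observable, the $H_\infty$ problem has the standard normalized form, and the controller starts at rest. First, for every level above the classical $H_\infty$ optimum, a convex condition on open-loop controls is shown to be necessary for all causal controllers, including nonlinear, time-varying and delayed ones. Next, the condition is shown to be sufficient, with a controller that is finite-dimensional, time-invariant and globally Lipschitz. This controller gives the settling time exactly $T$ for every nonzero initial state and every plant in a neighborhood of the model. The closed loop is exponentially input-to-state stable, and after $T$ the plant state obeys a linear bound in the disturbance and noise that does not involve the initial state. Finally, the optimal level is expressed through weighted Gramians. The formula is exact for the noise-to-control gain of stable plants, and has relative error $O(T)$ as $T\to0$ in general.
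\end{abstract}

\section{Introduction}
Finite-time stability \cite{Bhat00} requires the state to vanish after a finite settling time, and fixed-time stability \cite{Polyakov12} requires this time to be bounded over all initial states. Prescribed-time control lets the designer choose it. The time-varying high-gain feedback (THF) of \cite{Song17} achieves this with gains that diverge at the prescribed time. A class of such algorithms is known to be fragile under measurement noise \cite{Aldana23}.

Several designs avoid the singularity. Periodic delayed feedback (PDF) \cite{Zhou22} uses bounded periodic gains and artificial delays. It has recently been extended to output feedback for all controllable and observable linear plants \cite{Zhang26a}, and prescribed-time input-to-state stability (ISS) has been obtained for plants in a canonical form \cite{Zhang26b}. In \cite{Polyakov23}, a constant settling time is enforced by a non-Lipschitz state feedback whose gain depends on the initial state.

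Ding and Zhou \cite{Ding26} found another mechanism in simple harmonic motion (SHM). Their controller for the scalar integrator has one state, initialized at zero, which absorbs the plant state in a quarter period. It is time-invariant, though not Lipschitz, and its settling time is the same for all nonzero initial states. For second-order plants they use the full state and a timed switch, and obtain exactness for almost all initial states. An earlier use of harmonic energy transfer is the switched trap-door absorber of \cite{Bupp00}.

These works share the aim of meeting a deadline without excessive gain. They do not determine how much amplification of noise and disturbances the deadline makes unavoidable. Without a deadline, the answer is given by $H_\infty$ theory \cite{DGKF,Basar95}, and trade-offs among linear time-invariant (LTI) controllers can be computed by convex optimization \cite{Boyd91}. For prescribed-time control, the recent converse results of \cite{Abdel26} bound the growth of the closed-loop vector field, and leave the limits due to noise open.

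This paper answers the question for controllable and observable linear plants, with the normalized $H_\infty$ criterion and controllers that start at rest. The guiding idea is to let the absorbing state of \cite{Ding26} store the unused part of an $H_\infty$ inequality. There are three contributions.
\begin{enumerate}
\item For each level $\gamma$ above the classical optimum, a necessary and sufficient condition is given for the existence of a causal controller that settles by time $T$ and has closed-loop $L_2$ gain below $\gamma$ (Theorems \ref{th1} and \ref{th2}).
\item Whenever the condition holds, the level is achieved by a finite-dimensional, time-invariant and globally Lipschitz output feedback. Without disturbances and noise, its settling time is exactly $T$ for all nonzero initial states, also under arbitrary sufficiently small errors in $(A,B,C)$. With them, it gives prescribed-time ISS with a linear gain (Theorem \ref{th2}).
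\item A Gramian formula bounds the optimal level from below. It is exact for the noise-to-control gain of stable plants, and asymptotically exact as $T\to0$ in general. The exponent with which the level diverges is also determined (Theorem \ref{th3}).
\end{enumerate}

Section 2 formulates the problem. Section 3 introduces the stored quantity and proves necessity. Section 4 constructs the controller, Section 5 evaluates the optimal level, and Section 6 concludes.

\section{Preliminary}
\subsection{Notation}
The Euclidean norm is $|\cdot|$. For a function $f$, $\|f\|_t$ is its $L_2$ norm on $[0,t]$, $\|f\|$ is its $L_2$ norm on $\mathbf R$, and $|f|_{[0,t]}$ is its essential supremum on $[0,t]$. We write $s_+=\max\{s,0\}$, and $\sat_s(\cdot)$ for the projection onto the centered ball of radius $s_+$.

A map $f$ is \emph{Lipschitz homogeneous} if it is globally Lipschitz and $f(s\xi)=sf(\xi)$ for $s\geq0$. The map $(s,\xi)\mapsto\sat_s(\xi)$ is an example. A system with state $\xi$ and input $w$ is \emph{exponentially ISS} if $|\xi(t)|\leq c\e^{-\alpha t}|\xi(0)|+c|w|_{[0,t]}$ for some $c,\alpha>0$. The letter $c$ denotes positive constants that may change from line to line.

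\subsection{Settling Time and Closed-Loop Gain}
Consider the plant
\begin{equation}\label{plant}
\dot x=Ax+Bu+Ed,\qquad y=Cx+v,\qquad z=(Hx,u),\qquad w=(d,v),
\end{equation}
with state $x\in\mathbf R^n$, disturbance $d$, measurement noise $v$ and performance output $z$. The numbers of inputs and outputs are arbitrary. The following is assumed throughout.

\begin{assumption}\label{as}
$(A,B)$ is controllable, $(C,A)$ is observable, $(A,E)$ is stabilizable and $(H,A)$ is detectable.
\end{assumption}

The model is denoted by $\theta_0=(A,B,C)$, and a perturbed plant of the same dimensions by $\theta=(A_\theta,B_\theta,C_\theta)$. A \emph{signal} is a locally square integrable function on $\mathbf R$ that vanishes before some finite time.

\begin{definition}
A \emph{causal controller} is a causal map $y\mapsto u$ between signals, sending $0$ to $0$, for which the closed loop has a unique solution in each of the following experiments.
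\begin{enumerate}
\item[(E1)] $w$ is any signal, and $x,u,y$ are signals. The solution is required to depend causally on $w$.
\item[(E2)] $w=0$, all variables vanish for $t<0$, and the plant starts from $x(0)=x_0$.
\end{enumerate}
Its \emph{gain} is the supremum of $\|z\|/\|w\|$ in (E1) over $0<\|w\|<\infty$.
\end{definition}

\begin{definition}
The \emph{settling time} of $x_0$ in (E2) is $\inf\{t\geq0:x(s)=0\ \forall s\geq t\}$. A causal controller is \emph{$T$-settling} if this time is at most $T$ for all $x_0$. The infimum of the gains of $T$-settling controllers is denoted by $\gamma^*(T)$.
\end{definition}

A \emph{null control} for $x_0$ is a function $u\in L_2$ that vanishes outside $[0,T]$ and satisfies $x_0+\int\e^{-At}Bu(t)\dd t=0$. The free output is $y^0(t)=C\e^{At}x_0$. The same terms are used for a perturbed plant.

Given an open interval $J\subset(0,T)$, take a smooth nonzero $k_J\geq0$ with compact support in $J$. For $\theta$ near $\theta_0$, the \emph{steering kernel} on $J$ is
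\[
G_\theta(t)=-k_J(t)B_\theta^\T\e^{-A_\theta^\T t}\Big(\int k_J(s)\e^{-A_\theta s}B_\theta B_\theta^\T\e^{-A_\theta^\T s}\dd s\Big)^{-1}.
\]
It is smooth in $(t,\theta)$ and satisfies $\int\e^{-A_\theta t}B_\theta G_\theta(t)\dd t=-I$.

\subsection{$H_\infty$ Control Without a Deadline}
Let $\gamma_\infty$ be the infimum of the gains of internally stabilizing LTI controllers.

\begin{lemma}\label{lem1}\cite{DGKF}
For $\gamma>\gamma_\infty$ there are $X,Y\geq0$ such that
\begin{align}
A^\T X+XA+H^\T H+X(\gamma^{-2}EE^\T-BB^\T)X&=0,\label{X}\\
AY+YA^\T+EE^\T+Y(\gamma^{-2}H^\T H-C^\T C)Y&=0,\label{Y}
\end{align}
the spectral radius of $XY$ is less than $\gamma^2$, and the matrices
\[
A_X=A+(\gamma^{-2}EE^\T-BB^\T)X,\qquad A_Y=A+Y(\gamma^{-2}H^\T H-C^\T C)
\]
are Hurwitz.
\end{lemma}

Such stabilizing solutions are unique, and they also exist for $\gamma^{-2}=0$. By the implicit function theorem they depend continuously on the coefficients.

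The \emph{regularized problem} is obtained by replacing $\gamma$, $E$ and $H^\T$ with $\gamma-\mu$, $[E,\sqrt\mu I]$ and $[H^\T,\sqrt\mu I]$. Lemma \ref{lem1} applies to it for small $\mu>0$, since the gain of a fixed stabilizing LTI controller is continuous in $\mu$. Its Riccati solutions tend to $X,Y$ as $\mu\to0$. They are positive definite, because the constant terms of its Riccati equations are.

\section{Core Idea}
\subsection{SHM as a Motion of Least Gain}
Let $\dot x=u$, $y=x$ and $\omega=\pi/(2T)$. If $x(T)=0$, Wirtinger's inequality gives $\|u\|_T\geq\omega\|y\|_T$, with equality only for $x=x_0\cos\omega t$. So the quarter period of SHM is the unique motion that meets the deadline with the least ratio of input energy to output energy. Along it,
\[
\omega^2\|y\|_t^2-\|u\|_t^2=\tfrac12\omega x_0^2\sin2\omega t\geq0,\qquad t\in[0,T].
\]
The motion first builds up a reserve and then spends it, and the reserve is never negative. We now define the corresponding quantity for the closed-loop gain of (\ref{plant}).

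\subsection{The Reserve}
Fix $\gamma>\gamma_\infty$, and put $Z=(I-\gamma^{-2}YX)^{-1}$ and $P=XZ$. Then $P=P^\T\geq0$ and $Z=I+\gamma^{-2}YP$. Given $(u,y)$, consider the $H_\infty$ filter
\begin{equation}\label{filter}
\dot q=A_Yq+Bu+YC^\T y,
\end{equation}
and set
\[
\eta=y-Cq,\qquad a=u+B^\T Pq,\qquad b=y-CZq.
\]
With $q(0)=0$, the \emph{reserve} is
\begin{equation}\label{R}
R(t)=\gamma^2\|b\|_t^2-\|a\|_t^2 .
\end{equation}
These formulas always use the model matrices. The reserve of a control $u$ for $x_0$ is computed from the output $y$ that they produce with $w=0$.

The map $(u,y)\mapsto(a,b)$ is stable and LTI. For null controls, $R$ is therefore continuous on $[0,\infty]$, and it depends continuously on $(\theta,x_0,u)$, uniformly in $t$. Parts (a) and (b) below are the usual completions of squares of $H_\infty$ theory \cite{DGKF,Basar95}.

\begin{lemma}\label{lem2}
\begin{enumerate}
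\item[(a)] $R(t)=\gamma^2\|\eta\|_t^2-\|Hq\|_t^2-\|u\|_t^2-q^\T(t)Pq(t)$.
\item[(b)] If $X,Y>0$, then $S=\gamma^2(x-q)^\T Y^{-1}(x-q)+q^\T Pq$ is positive definite, and along (\ref{plant}) and (\ref{filter}),
\[
\dot S=\gamma^2|w|^2-|z|^2-\gamma^2|d-E^\T Y^{-1}(x-q)|^2+|a|^2-\gamma^2|b|^2 .
\]
\item[(c)] For the plant $\theta_0$ and fixed $x_0$ and $t$, $R(t)$ is concave in $u$.
\item[(d)] Uniformly for $\theta$ near $\theta_0$ and $t\leq1$,
\[
\big|R(t)-\gamma^2\|y^0\|_t^2+\|u\|_t^2\big|\leq ct\big(\|y^0\|_t^2+\|u\|_t^2\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\bar A=A+\gamma^{-2}YH^\T H$. Then
\begin{equation}\label{qe}
\begin{aligned}
\dot q&=\bar Aq+Bu+YC^\T\eta,\\
\dot x-\dot q&=A(x-q)+Ed-\gamma^{-2}YH^\T Hq-YC^\T\eta .
\end{aligned}
\end{equation}
Suppose first that $X,Y>0$, so that $P^{-1}=X^{-1}-\gamma^{-2}Y>0$. Multiply (\ref{X}) by $X^{-1}$ on both sides and subtract $\gamma^{-2}$ times (\ref{Y}). This gives
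\[
\bar AP^{-1}+P^{-1}\bar A^\T+P^{-1}H^\T HP^{-1}+\gamma^{-2}YC^\T CY-BB^\T=0,
\]
and hence
\[
\tfrac{\dd}{\dd t}q^\T Pq=\gamma^2|\eta|^2-|Hq|^2-|u|^2+|a|^2-\gamma^2|b|^2 .
\]
Integration proves (a). From (\ref{Y}), (\ref{qe}) and $v=\eta-C(x-q)$, the derivative of the first term of $S$ is
\[
\gamma^2|w|^2-|Hx|^2+|Hq|^2-\gamma^2|\eta|^2-\gamma^2|d-E^\T Y^{-1}(x-q)|^2 .
\]
Adding the two expressions proves (b).

The part of $R(t)$ that is quadratic in $u$ is the reserve for $x_0=0$. By (b) with $w=0$, it is at most $-S(t)\leq0$, which proves (c). For singular $X$ or $Y$, (a) and (c) follow from the regularized problem by letting $\mu\to0$.

Finally, $a-u$ and $b-y^0$ are convolutions of $(u,y^0)$ with locally bounded kernels. Their norms on $[0,t]$ are thus at most $ct(\|y^0\|_t+\|u\|_t)$, which proves (d).
\end{proof}

\subsection{A Condition That Every Controller Must Satisfy}
\begin{definition}
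The \emph{reserve condition} holds at $(\gamma,T)$ if there is $c_0>0$ such that every $x_0\in\mathbf R^n$ has a null control with
\begin{equation}\label{RC}
R(t)\geq c_0\big(\|u\|_t^2+\|y\|_t^2\big),\qquad\forall t\geq0 .
\end{equation}
\end{definition}

No feedback appears in this condition. By Lemma \ref{lem2}(c), it is a convex feasibility problem in $u$ for each $x_0$.

\begin{theorem}\label{th1}
Let Assumption \ref{as} hold, $T>0$ and $\gamma>\gamma_\infty$. If a $T$-settling causal controller has gain less than $\gamma$, then the reserve condition holds at $(\gamma,T)$.
\end{theorem}

\begin{proof}
Since $(H,A)$ is detectable, every solution of (E1) with $w\in L_2$ satisfies $\|x\|\leq c(\|z\|+\|w\|)$ and $x(s)\to0$. As the gain is less than $\gamma$, there is $c_0>0$ such that all these solutions satisfy
\begin{equation}\label{coercive}
\gamma^2\|w\|^2-\|z\|^2\geq c_0(\|u\|^2+\|y\|^2).
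\end{equation}
Let $(u,y)$ be the response to $x_0$ in (E2), and fix $t\geq0$. We construct a $w$ in (E1) that produces the same $(u,y)$ up to time $t$.

\textbf{Before time $t$.} Extend $q$ by zero to negative times. On $(-\infty,t]$, solve
\[
\dot p=-A_Y^\T p-\gamma^{-2}H^\T Hq-C^\T\eta,\qquad p(t)=\gamma^{-2}Pq(t),
\]
and put $\tilde x=q+Yp$, $d=E^\T p$ and $v=y-C\tilde x$. Equation (\ref{Y}) reads $YA_Y^\T=-AY-EE^\T$. It gives $\dot{\tilde x}=A\tilde x+Bu+Ed$ and
\[
\gamma^2\tfrac{\dd}{\dd s}p^\T Yp=\gamma^2|w|^2-|H\tilde x|^2+|Hq|^2-\gamma^2|\eta|^2 .
\]
The function $p$ decays exponentially as $s\to-\infty$. At time $t$ we have $\tilde x=Zq$, so that $\tilde x^\T X\tilde x=q^\T Pq+\gamma^2p^\T Yp$. Lemma \ref{lem2}(a) now yields, with $z=(H\tilde x,u)$,
\begin{equation}\label{past}
\int_{-\infty}^t(\gamma^2|w|^2-|z|^2)\dd s=R(t)+\tilde x^\T(t)X\tilde x(t).
\end{equation}

This $w$ has an infinite past, which we remove. For $s\leq0$, the image of $\tilde x$ in the quotient by the reachable subspace of $(A,E)$ is bounded and solves an autonomous Hurwitz equation. It is therefore zero. For large $l$, we may thus start from rest at time $-l-1$ and steer to $\tilde x(-l)$ by $d$, taking $v$ so that $y=0$. This changes (\ref{past}) by $o(1)$ as $l\to\infty$.

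If $w$ is continued after $t$ so as to reproduce $y$, the result is a solution of (E1). By uniqueness and causality, every other continuation gives the same solution up to time $t$.

\textbf{After time $t$.} Put $x^*(s)=\e^{A_X(s-t)}\tilde x(t)$ and $z^*=(Hx^*,-B^\T Xx^*)$. Continue with $d=\gamma^{-2}E^\T Xx^*$ and $v=0$, and let $x,z$ be the actual closed-loop response. By (\ref{X}),
\[
\tfrac{\dd}{\dd s}x^{*\T}Xx^*=\gamma^2|d|^2-|z^*|^2,\qquad
\tfrac{\dd}{\dd s}x^{*\T}X(x-x^*)=-z^{*\T}(z-z^*).
\]
The second identity shows that $z-z^*$ is orthogonal to $z^*$ on $[t,\infty)$. The first then gives
\[
\int_t^\infty(\gamma^2|w|^2-|z|^2)\dd s\leq-\tilde x^\T(t)X\tilde x(t).
\]
Adding (\ref{past}), using (\ref{coercive}) and letting $l\to\infty$ proves (\ref{RC}).

After $T$ we have $Bu=0$. Replacing $u$ by zero there leaves $y$ and $q$ unchanged and does not decrease $R$. This gives the required null control.
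\end{proof}

\section{Exact Prescribed-Time Lipschitz Output Feedback}
Suppose that the reserve condition holds. The operator $(u,y)\mapsto(a,b)$ is norm continuous in $\mu$, so the condition also holds for the regularized problem with some $\mu>0$. Fix this $\mu$ and put $\gamma_1=\gamma-\mu$. In the construction below, $Y,A_Y,Z,P,q,a,b,R,S$ are those of the regularized problem. Lemma \ref{lem2}(b), with the added disturbance set to zero, gives an $\ell>0$ such that the original plant satisfies
\begin{equation}\label{strict}
\dot S\leq\gamma_1^2|w|^2-|z|^2-\ell(|x|^2+|q|^2)+|a|^2-\gamma_1^2|b|^2 .
\end{equation}

We first choose null controls that depend regularly on $x_0$. We then generate them by a time-invariant system, called the planner. Last, we add a state that stores the reserve and limits the planner when the reserve is low.

\subsection{A Family of Null Controls}
\begin{lemma}\label{lem3}
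There is a locally Lipschitz function $U(t,x_0)$, positively homogeneous in $x_0$ and zero for $t$ outside a compact subset of $(0,T)$, with the following property. For $x_0\neq0$, $U(\cdot,x_0)$ is a null control for $x_0$ with $R>0$ on $(0,\infty]$.
\end{lemma}

\begin{proof}
Let $|x_0|=1$ and let $u$ satisfy (\ref{RC}). By observability, $R>0$ on $(0,\infty]$. Also $R(t)\geq c(\|y^0\|_t^2+\|u\|_t^2)$ for $t\leq1$. By Lemma \ref{lem2}(d), there is $t_*\in(0,T)$ such that any $\tilde u$ with $\|\tilde u\|_t\leq\|u\|_t$ for $t\leq t_*$ has positive reserve on $(0,t_*]$.

Truncate $u$ at $T-2\nu$ and convolve it with a smooth probability density compactly supported in $(0,\nu)$. Neither operation increases $\|\cdot\|_t$. Restore the terminal condition with a steering kernel on $(t_*,T)$. The resulting null control $\tilde u$ is smooth, has compact support in $(0,T)$, and tends to $u$ in $L_2$ as $\nu\to0$. For small $\nu$, its reserve is therefore positive on $[t_*,\infty]$ as well.

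For $x_0'$ near $x_0$, the null control $\tilde u+G_{\theta_0}(\cdot)(x_0'-x_0)$ also has positive reserve. This follows from Lemma \ref{lem2}(d) on a short initial interval where the control vanishes, and from continuity afterwards. Combine finitely many such local choices by a smooth partition of unity on the unit sphere. Positivity is preserved by Lemma \ref{lem2}(c). Homogeneous extension gives $U$.
\end{proof}

\subsection{A Time-Invariant Planner}
The planner knows neither $t$, $x_0$ nor $\theta$. It builds a clock that runs at the correct rate but has a small offset, and it identifies the plant in the shifted time. A small final pulse then makes the settling time exact despite the offset.

\begin{lemma}\label{lem4}
There are $\delta>0$, a neighborhood $\mathcal V$ of $\theta_0$, and a finite-dimensional Lipschitz homogeneous system
\[
\dot r=f_{\rm p}(r,y),\qquad u_{\rm p}=g_{\rm p}(r),
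\]
which is exponentially ISS and has the first equation $\dot r_0=-r_0+|y|$, with the following properties. For $\theta\in\mathcal V$, $|x_0|=1$, $r(0)=0$, $w=0$ and $u=u_{\rm p}$:
\begin{enumerate}
\item[(a)] $u$ vanishes outside $[\delta,T]$ and the settling time equals $T$;
\item[(b)] for each $t_0>0$, $R$ has a positive lower bound on $[t_0,\infty)$ that is independent of $(\theta,x_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: Removing changes of coordinates.} Let
\[
\mathcal O=\{(\Sigma A-A\Sigma,\ \Sigma B,\ -C\Sigma):\Sigma\in\mathbf R^{n\times n}\},
\]
and let $\Theta$ be a small closed ball about $\theta_0$ in $\theta_0+\mathcal O^\perp$. By the submersion theorem, every plant near $\theta_0$ is similar to one in $\Theta$ through a matrix near $I$. By homogeneity, it suffices to treat $\theta\in\Theta$.

We will use the standard fact that a variation $(A',B',C')$ which leaves $C\e^{At}B$ unchanged to first order lies in $\mathcal O$. To see this, consider
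\[
\dot x=Ax+Bu,\qquad\dot x'=Ax'+A'x+B'u .
\]
The output $C'x+Cx'$ vanishes on the reachable subspace. By observability, this invariant subspace contains no nonzero vector $(0,x')$. By controllability, it is then a graph $x'=\Sigma x$. This gives $A'=\Sigma A-A\Sigma$, $B'=\Sigma B$ and $C'=-C\Sigma$.

\textbf{Step 2: Admissible inputs.} For small $h\geq0$, the function $u^h(t)=U(t-h,\e^{Ah}x_0)$ is a null control for $(\theta_0,x_0)$. These controls vanish on a common initial interval. By Lemma \ref{lem2}(d) and continuity, we can choose $\delta>0$ such that:
\begin{itemize}
\item $(2n+7)\delta\leq T$, and $U$ vanishes for $t\notin[5\delta,T-2\delta]$;
\item the reserve of $u^h$ is positive on $(0,\infty]$ for all $h\in[0,\delta]$ and $|x_0|=1$;
\item $R(t)\geq\gamma_1^2\|y^0\|_t^2/2$ on $[0,\delta]$ whenever $u=0$ there and $\theta$ is near $\theta_0$.
\end{itemize}
Call a null control $u$ for $(\theta,x_0)$ \emph{admissible} if it vanishes on $[0,\delta]$, $|\theta-\theta_0|\leq\nu$, and $\sup|u-u^h|\leq\nu$ for some $h\in[0,\delta]$. By compactness, we can fix $\nu>0$ so that all these plants are controllable and observable, and (b) holds uniformly over admissible inputs. Their outputs have a common bound $c_y$.

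\textbf{Step 3: The clock.} Choose $K$ such that $K\e^{-T}\int_0^\delta|y^0|\dd t\geq c_y$ for all these $(\theta,x_0)$, and set
\begin{equation}\label{clock}
\dot r_0=-r_0+|y|,\qquad\dot r_1=-r_1+(|y|-Kr_0)_+,\qquad\dot r_2=-r_2+r_1 .
\end{equation}
For an admissible input, $r_1(t)>0$ for $t>0$. Otherwise $|y|\leq Kr_0$ on an initial interval, which forces $y=0$ there by Gronwall's inequality and contradicts observability. Moreover, $|y|\leq Kr_0$ for $t\geq\delta$. So $\e^tr_1$ is nondecreasing, and is constant after $\delta$. Consequently $\tau=r_2/r_1$ satisfies $\tau\leq t$, and
\begin{equation}\label{tau}
\tau=t-h,\qquad r_1=\rho\e^{-\tau},\qquad t\geq\delta,
\end{equation}
with constants $h\in[0,\delta]$ and $\rho>0$.

These constants depend only on $y^0$ on $[0,\delta]$, and are continuous in $(\theta,x_0)$. Hence $\rho$ is bounded above and away from zero, and $\chi=\e^{A_\theta h}x_0/\rho$ lies in a fixed closed ball $\mathcal B$. In the shifted time, the free output is $\rho C_\theta\e^{A_\theta\tau}\chi$.

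\textbf{Step 4: The input to be generated.} Define
\begin{gather*}
\Psi(s)=\int_0^s\e^\sigma|C_\theta\e^{A_\theta\sigma}\chi|\dd\sigma,\qquad\psi=\Psi(-h),\\
\varphi(s)=(s-T+2\delta)_+\big(\psi-\Psi(s-T)\big)_+ .
\end{gather*}
By observability and analyticity, $\Psi$ is strictly increasing on $\mathbf R$. Thus $\varphi(s)>0$ exactly when $T-2\delta<s<T-h$. Write $\det(sI-\e^{2\delta A_\theta})=\sum_{i=0}^n\alpha_is^i$, and note that $\alpha_0\neq0$. Fix $u_*$ with $B_\theta u_*\neq0$ on $\Theta$.

Let $\varpi$ be a probing input whose components are nonzero triangular pulses on successive disjoint subintervals of $(3\delta,4\delta)$. Let $G_\theta$ be a steering kernel on $(5\delta,T-2\delta)$. For $\kappa>0$, put
\begin{align*}
\Delta&=\chi+\int\e^{-A_\theta s}B_\theta\big(\kappa\varpi(s)+U(s,\chi)\big)\dd s,\\
\Gamma(s;\theta,\chi,\psi)&=\kappa\varpi(s)+U(s,\chi)+G_\theta(s)\Delta+\kappa u_*\sum_{i=0}^n\alpha_i\varphi(s+2i\delta).
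\end{align*}
With $\psi$ regarded as an independent variable, $\Gamma$ is locally Lipschitz in all its arguments and equals $\kappa\varpi(s)$ for $s\leq5\delta$. The input to be generated is
\begin{equation}\label{planned}
u(t)=\rho\,\Gamma(t-h;\theta,\chi,\psi).
\end{equation}

This input vanishes outside $[\delta,T]$. By the Cayley--Hamilton theorem, the last term of $\Gamma$ contributes nothing to $\int\e^{-A_\theta s}B_\theta\Gamma\dd s$. This integral therefore equals $-\chi$, so (\ref{planned}) is a null control. Just before $T$,
\[
B_\theta u(t)=\rho\kappa\alpha_0\varphi(t-h)B_\theta u_*\neq0 .
\]
Hence the settling time is exactly $T$. For $\kappa=0$ and $\theta=\theta_0$, we have $\Delta=0$ and $u=u^h$. We can thus fix $\kappa>0$ and shrink $\Theta$ so that (\ref{planned}) is always admissible.

\textbf{Step 5: Identification.} In the shifted time $s\in(\delta,4\delta)$, the output divided by $\rho$ is
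\[
\mathcal Y(\theta,\chi)(s)=C_\theta\e^{A_\theta s}\chi+\kappa\int_0^sC_\theta\e^{A_\theta(s-\sigma)}B_\theta\varpi(\sigma)\dd\sigma .
\]
Its derivative at $(\theta_0,\chi)$ in a direction $(\theta',\chi')\in\mathcal O^\perp\times\mathbf R^n$ has the form $f_0+\kappa f_1*\varpi$. Here $f_0$ and $f_1$ are analytic, and $f_1$ is the variation of the impulse response.

Suppose this derivative is zero. Then $f_0=0$ on $(\delta,3\delta)$, hence everywhere. Differentiating twice just after the start of each pulse shows that the columns of $f_1$ vanish, one after another. Step 1 gives $\theta'=0$, and observability gives $\chi'=0$. So the derivative is injective.

The derivative is affine in $\chi$, so all its ranges lie in one finite-dimensional space of $C^1$ functions. Let the rows of $k(s)$ be the transposes of a basis of that space, multiplied by a triangular pulse that is positive exactly on $(\delta,4\delta)$. The functional $f\mapsto\int kf\,\dd s$ is injective on that space. Therefore the smooth map
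\[
\Phi(\theta,\chi)=\int k(s)\mathcal Y(\theta,\chi)(s)\dd s
\]
is injective on $\{\theta_0\}\times\mathcal B$ and is an immersion at each point of this set.

After $\Theta$ is shrunk, $\Phi$ has a Lipschitz inverse on $\Phi(\Theta\times\mathcal B)$. Otherwise there would be pairs of distinct points approaching $\{\theta_0\}\times\mathcal B$ whose difference quotients tend to zero. Along a subsequence, distinct limits would contradict injectivity, and equal limits would contradict the immersion property. Extend $\Phi^{-1}$ componentwise to a globally Lipschitz map, and project its values onto $\Theta\times\mathcal B$.

\textbf{Step 6: Realization.} Let $k_0$ be a Lipschitz probability density supported in $(\delta,2\delta)$. Append to (\ref{clock}) the equations
\begin{equation}\label{record}
\dot r_3=-r_3+k_0(\tau)r_0,\qquad\dot r_4=-r_4+\e^{-\tau}k(\tau)y .
\end{equation}
Under (\ref{planned}), $r_0/r_1=\Psi(\tau)-\psi$ for $\tau\in[\delta,3\delta]$. By (\ref{tau}), for $\tau\geq4\delta$,
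\[
(\theta,\chi)=\Phi^{-1}(r_4/r_1),\qquad\psi=\int k_0(s)\Psi(s)\dd s-r_3/r_1 .
\]
Insert these expressions into $u_{\rm p}=r_1\e^\tau\Gamma(\tau;\theta,\chi,\psi)$. Since $\Gamma$ does not depend on $(\theta,\chi,\psi)$ for $\tau\leq5\delta$, this reproduces (\ref{planned}) at all times.

The function $u_{\rm p}$ and the two forcing terms in (\ref{record}) have the form $r_1\mathcal F(r/r_1,y/r_1)$ with $\mathcal F$ locally Lipschitz, and $u_{\rm p}$ does not involve $y$. Along the trajectories above they vanish for $t\notin[\delta,T]$. For $t\in[\delta,T]$, the arguments of $\mathcal F$ stay in a fixed bounded set. Multiply each $\mathcal F$ by a compactly supported Lipschitz cutoff in its own arguments, equal to one on that set. Define the three terms to be zero for $r_1\leq0$.

The resulting terms are bounded by $c|r_1|$ and have bounded gradients for $r_1>0$. They are therefore Lipschitz homogeneous. The system (\ref{clock}), (\ref{record}) is exponentially ISS, as one sees by estimating $r_0$, then $r_1$, and then the other states. The trajectories above solve the closed-loop equations, and by uniqueness they are the only solutions.
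\end{proof}

\begin{remark}
The integrals in (\ref{record}) are a form of the modulating function method \cite{Shinbrot57}. The cancellation of a pulse by its shifted copies is the idea of posicast control \cite{Smith57}.
\end{remark}

\subsection{Design of the Control Law}
Choose $F$ and $L$ such that $A+BF$ and $A+LC$ are Hurwitz. With parameters $\lambda,M,N>0$ and $b=y-CZq$, the controller is
\begin{equation}\label{ctrl}
\left\{\begin{aligned}
u&=-B^\T Pq+a,\qquad a=\sat_{M\varepsilon}\big(B^\T Pq+F\zeta+\sat_{Nr_0-\varepsilon}(g_{\rm p}(r))\big),\\
\dot q&=A_Yq+Bu+YC^\T y,\qquad\dot r=f_{\rm p}(r,y),\\
\dot\zeta&=(A+LC)\zeta+\sat_{\varepsilon-Nr_0}(Bu-Ly),\\
\dot\varepsilon&=-\lambda\varepsilon+\frac{\gamma_1^2}{2}\min\Big\{\frac{|b|^2}{\varepsilon},M|b|\Big\}-\frac{|a|^2}{2\varepsilon}.
\end{aligned}\right.
\end{equation}
For $\varepsilon\leq0$, the minimum is read as $M|b|$ and the last term as zero. The function $s^2/\varepsilon$ has a bounded gradient on $0\leq s\leq M\varepsilon$. Hence (\ref{ctrl}) is Lipschitz homogeneous in $y$ and the state $\xi=(q,r,\zeta,\varepsilon)$. Every solution satisfies
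\begin{equation}\label{tank}
\tfrac{\dd}{\dd t}\varepsilon^2\leq\gamma_1^2|b|^2-|a|^2-2\lambda\varepsilon^2 .
\end{equation}
Thus $\varepsilon^2$ stores the reserve, in the manner of the energy accounting used in passivity-based control \cite{Hannaford02}. The observer $\zeta$ is switched on when $\varepsilon$ dominates the planner state.

\begin{theorem}\label{th2}
Let Assumption \ref{as} hold, $T>0$ and $\gamma>\gamma_\infty$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] Some $T$-settling causal controller has gain less than $\gamma$.
\item[(ii)] The reserve condition holds at $(\gamma,T)$.
\item[(iii)] There is a finite-dimensional controller $\dot\xi=f(\xi,y)$, $u=g(\xi)$, with $f$ and $g$ Lipschitz homogeneous, such that the following hold for all plants $\theta$ in a neighborhood of $\theta_0$, with common constants.
\begin{enumerate}
\item[(a)] If $\xi(0)=0$ and $w=0$, the settling time of every $x_0\neq0$ is exactly $T$, and $u(t)=0$ for $t\geq T$.
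\item[(b)] The gain is less than $\gamma$.
\item[(c)] The closed loop with state $(x,\xi)$ and input $w$ is exponentially ISS.
\item[(d)] If $\xi(0)=0$, then $|x(t)|+|u(t)|\leq c|w|_{[0,t]}$ for all $t\geq T$ and all $x_0$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (iii) implies (i), and (i) implies (ii) by Theorem \ref{th1}. Assume (ii). We show that (\ref{ctrl}) satisfies (iii).

Consider first the \emph{terminal system}. It consists of the plant, the equations for $q$ and $r$, and
\[
u=F\zeta,\qquad\dot\zeta=(A+LC)\zeta+Bu-Ly .
\]
Its $(x,\zeta)$ part is linear and exponentially stable, uniformly for $\theta$ near $\theta_0$. The other states are driven by this part. So if $|w|\leq\bar w$, then $\Xi=(x,\zeta,q,r)$ satisfies
\begin{equation}\label{terminal}
|\Xi(t)|\leq c_1\e^{-\alpha(t-s)}|\Xi(s)|+c_1\bar w,\qquad t\geq s,
\end{equation}
where $c_1\geq1$ and $\alpha>0$ do not depend on $\lambda,M,N$.

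\textbf{Proof of (a).} By homogeneity, let $|x_0|=1$. Let $u,y,r$ be as in Lemma \ref{lem4}, with the associated signals $q$, $a=u+B^\T Pq$ and $b$. After $T$ they solve the terminal system with $x=\zeta=0$. Hence $|a|+|b|\leq c_2\e^{-\alpha t}$.

Let $\varepsilon$ solve the last equation of (\ref{ctrl}) from zero, driven by $b$ and by $\sat_{M\varepsilon}(a)$ in place of $a$. Then $\varepsilon\geq0$. We will choose $\lambda$ and $M$ so that $|a|\leq M\varepsilon$ at all times.

Put $\beta(t)=\int_0^t|b|\dd s$. On $[0,\delta]$ we have $u=0$ and $y=b+CZq$. By (\ref{filter}) and Gronwall's inequality, $|a|\leq c_3\beta$ there, and $\beta(t)$ is comparable to $\int_0^t|y|\dd s$. In particular, for each $t>0$, $\beta(t)$ has a positive lower bound independent of $(\theta,x_0)$.

Let $\lambda\leq1$ and $M\geq\max\{2\gamma_1^{-2},2c_3\}$. For $\varepsilon>0$, the right-hand side of the $\varepsilon$-equation is at least
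\[
|b|-(1+\gamma_1^{-2})\varepsilon-\frac{|a|^2}{2\varepsilon}.
\]
Put $c_4=1+\gamma_1^{-2}+2c_3^2$ and $t_0=\min\{\delta,(\ln2)/c_4\}$. Then $\e^{-c_4t}\beta$ is a subsolution on $[0,t_0]$. The comparison principle gives
\begin{equation}\label{early}
\varepsilon\geq\beta/2,\qquad|a|\leq M\varepsilon\qquad\text{on }[0,t_0].
\end{equation}

Let $R_0>0$ be the uniform lower bound of $R$ on $[t_0,\infty)$. Choose $\lambda\leq\min\{1,\alpha/2\}$ and $t_1\in(0,t_0]$ so small that, uniformly in $(\theta,x_0)$,
\[
\int_0^\infty(\e^{2\lambda s}-1)|\dot R|\dd s\leq\frac{R_0}{4},\qquad\gamma_1^2c_2^2t_1\leq\frac{R_0}{4}.
\]
Then increase $M$ so that $M\beta(t_1)\geq2c_2$ and $M\sqrt{R_0}\geq2c_2$. We have
\[
\tfrac{\dd}{\dd t}\big(\e^{2\lambda t}\varepsilon^2\big)\geq\e^{2\lambda t}\big(\dot R-\gamma_1^2|b|^2\mathbf 1_{\{|b|>M\varepsilon\}}\big).
\]
The indicator vanishes on $[t_1,t_0]$ by (\ref{early}). It also vanishes whenever $\e^{2\lambda t}\varepsilon^2\geq R_0/4$. Integration gives $\e^{2\lambda t}\varepsilon^2\geq R(t)-R_0/2$ at $t=t_0$, and afterwards for as long as the left side is at least $R_0/4$. By continuity,
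\begin{equation}\label{late}
\e^{2\lambda t}\varepsilon^2(t)\geq R_0/2,\qquad t\geq t_0 .
\end{equation}
Thus $|a|\leq M\varepsilon$ for all $t\geq0$.

On $[0,\delta]$ we have $u_{\rm p}=0$ and $\varepsilon\leq\gamma_1^2M\beta/2\leq cr_0$. On $[\delta,T]$, $r_0$ is bounded away from zero, while $\varepsilon$ and $u_{\rm p}$ are bounded. We can therefore choose $N$ such that $\varepsilon+|u_{\rm p}|\leq Nr_0$ on $[0,T]$. On this interval, $u_{\rm p}$ is not saturated and $\zeta$ receives no input. After $T$, $u_{\rm p}$ and $y$ are zero. Hence the signals above, together with $\zeta=0$, solve the closed loop with (\ref{ctrl}). Uniqueness and Lemma \ref{lem4} prove (a).

\textbf{Proof of (b) and (c).} Let $V=S+\varepsilon^2$, which is positive definite in $(x,q,\varepsilon)$. The control law gives $|u|\leq c(|q|+|\varepsilon|)$. By (\ref{strict}) and (\ref{tank}), every solution for the plant $\theta$ satisfies
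\[
\dot V\leq\gamma_1^2|w|^2-|z|^2-\ell(|x|^2+|q|^2)-2\lambda\varepsilon^2+c|\theta-\theta_0|(V+|w|^2).
\]
Fix $\gamma_2\in(\gamma_1,\gamma)$. On a smaller neighborhood of $\theta_0$, with the same controller,
\[
\dot V\leq\gamma_2^2|w|^2-|z|^2-cV .
\]
This proves (b), and the estimate in (c) for $(x,q,\varepsilon)$. The equations for $r$ and $\zeta$ are exponentially ISS, with inputs bounded by $c(|u|+|y|)$. This proves (c).

\textbf{Proof of (d).} By causality, we may suppose that $|w|\leq\bar w$ at all times and prove the bound $c\bar w$. The case $\bar w=0$ is (a), and the case $x_0=0$ follows from (c). Otherwise, scale so that $|x_0|=1$. If $\bar w$ exceeds a fixed positive threshold, the bound again follows from (c). It remains to treat small $\bar w>0$.

Choose $\kappa_0>0$ so small that, in the region
\begin{equation}\label{cone}
|\Xi|+\bar w\leq\kappa_0\varepsilon,
\end{equation}
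we have $Nr_0\leq\varepsilon/2$, and the saturations $\sat_{M\varepsilon}$ and $\sat_{\varepsilon-Nr_0}$ are inactive. There the planner is disconnected and $\Xi$ follows the terminal system. Also $|a|\leq c\kappa_0\varepsilon$, so a further decrease of $\kappa_0$ ensures $\dot\varepsilon\geq-\alpha\varepsilon$ in (\ref{cone}).

By (\ref{terminal}), (\ref{late}) and $\lambda<\alpha$, there is $T_1\geq T$ at which all undisturbed solutions satisfy $|\Xi|\leq\kappa_0\varepsilon/(8c_1)$. By Gronwall's inequality, the disturbed solution is within $c\bar w$ of the undisturbed one on $[0,T_1]$. This proves (d) on $[T,T_1]$. With $c_5=4(c_1+1)/\kappa_0$ and $\bar w$ small, it also gives, at time $T_1$,
\[
|(x,\zeta)|\leq c\bar w,\qquad|\Xi|\leq\frac{\kappa_0\varepsilon}{4c_1},\qquad\varepsilon>c_5\bar w .
\]

Let $T_2\leq\infty$ be the first later time at which $\varepsilon=c_5\bar w$. On $[T_1,T_2)$, for as long as (\ref{cone}) holds, (\ref{terminal}) gives
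\[
|\Xi(t)|+\bar w\leq\frac{\kappa_0}{4}\e^{-\alpha(t-T_1)}\varepsilon(T_1)+(c_1+1)\bar w\leq\frac{\kappa_0}{2}\varepsilon(t).
\]
So the solution cannot leave (\ref{cone}) before $T_2$. On this interval $(x,\zeta)$ follows a stable linear system and $u=F\zeta$, whence $|x|+|u|\leq c\bar w$. If $T_2$ is finite, the whole state has norm at most $c\bar w$ at $T_2$, and (c) gives the bound from then on.
\end{proof}

\begin{remark}
Delays, time-varying gains and discontinuous or fractional-power terms thus cannot improve on Lipschitz time-invariant feedback at any level above $\gamma_\infty$. Nor does the infimum increase when settling at exactly $T$ is required. The restriction $\gamma>\gamma_\infty$ is natural, since nonlinear causal controllers do not improve on $\gamma_\infty$ even without a deadline \cite{Basar95}. That fact is not used in the proofs.
\end{remark}

\begin{remark}
No linear causal controller that is bounded on $L_2(0,T)$ can have property (a) on a neighborhood of $\theta_0$. This includes the linear PDF laws of \cite{Zhou22,Zhang26a}. Indeed, replace $B$ by $sB$. Picard iteration shows that $x(T)$ is an entire function of $s$. If it vanished near $s=1$, it would vanish at $s=0$, where it equals $\e^{AT}x_0$.
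\end{remark}

\begin{remark}
As in \cite{Ding26}, the controller state starts at zero and is nonzero at $T$. Some initialization is unavoidable, because a Lipschitz flow is invertible. For the same reason, there is no conflict with the obstruction in \cite{Abdel26}, which concerns the whole closed-loop state.

Unlike the sliding mode law of \cite{Ding26}, (\ref{ctrl}) attenuates persistent disturbances but does not cancel them. The proof does not give useful numerical bounds on the Lipschitz constants, the constant in (d), or the size of the neighborhood. These may deteriorate as $\gamma$ approaches the optimum.
\end{remark}

\section{The Optimal Attenuation Level}
\subsection{A Weighted Gramian Formula}
For a nonincreasing weight $\phi:[0,T]\to(0,\infty)$, put
\[
W_{\rm o}(\phi)=\int_0^T\phi(t)\e^{A^\T t}C^\T C\e^{At}\dd t,\qquad
W_{\rm c}(\phi)=\int_0^T\frac{\e^{-At}BB^\T\e^{-A^\T t}}{\phi(t)}\dd t,
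\]
and define
\begin{equation}\label{gbar}
\bar\gamma(T)=\sup_\phi\ \lambda_{\min}\big(W_{\rm c}(\phi)W_{\rm o}(\phi)\big)^{-1/2}.
\end{equation}
We may normalize $\phi(T/2)=1$. Then $W_{\rm o}$ dominates its unweighted integral over $[0,T/2]$, and $W_{\rm c}$ dominates its unweighted integral over $[T/2,T]$. Hence $\bar\gamma(T)$ is finite.

\begin{lemma}\label{lem5}
Let $\gamma\geq0$. Then $\gamma\geq\bar\gamma(T)$ if and only if every $x_0$ has a null control with $\|u\|_t\leq\gamma\|y^0\|_t$ for all $t\in[0,T]$.
\end{lemma}

\begin{proof}
The minimum of $\int\phi|u|^2\dd t$ over null controls is $x_0^\T W_{\rm c}^{-1}(\phi)x_0$. So $\gamma\geq\bar\gamma(T)$ holds if and only if, for all $x_0$ and $\phi$,
\begin{equation}\label{weighted}
\min_u\int_0^T\phi\,\big(|u|^2-\gamma^2|y^0|^2\big)\dd t\leq0 .
\end{equation}
The superlevel sets of $\phi$ are initial intervals. A null control with the stated property therefore gives (\ref{weighted}).

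Conversely, assume (\ref{weighted}). For a probability measure $\sigma$ on $[0,T]$, let
\[
\mathcal J(u,\sigma)=\int\big(\|u\|_t^2-\gamma^2\|y^0\|_t^2\big)\dd\sigma(t).
\]
Taking $\phi(t)=\sigma([t,T])+\nu$ gives $\inf_u\mathcal J(u,\sigma)\leq\nu\gamma^2\|y^0\|_T^2$ for every $\nu>0$. The function $\mathcal J$ is continuous and convex in $u$. It is continuous and affine in $\sigma$, which ranges over a weak-$*$ compact convex set. The minimax theorem \cite{Sion58} thus gives $\inf_u\max_\sigma\mathcal J\leq0$. A minimizing sequence is bounded in $L_2$, and any weak limit point is the required null control.
\end{proof}

To describe small $T$, let $\mathcal N_0=\mathcal M_0=\mathbf R^n$ and
\begin{gather*}
\mathcal N_i=\bigcap_{0\leq k<i}\ker CA^k,\qquad\mathcal M_j=\bigcap_{0\leq k<j}\ker B^\T(A^\T)^k,\\
m=1+\max\{i+j:\mathcal N_i\text{ is not orthogonal to }\mathcal M_j\}.
\end{gather*}

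\begin{theorem}\label{th3}
Let Assumption \ref{as} hold.
\begin{enumerate}
\item[(a)] $\bar\gamma(T)\leq\gamma^*(T)<\infty$ for all $T>0$.
\item[(b)] If $A$ is Hurwitz, $E=0$ and $H=0$, then $\gamma^*(T)=\bar\gamma(T)$ for all $T>0$.
\item[(c)] There is $c>0$ such that, for all sufficiently small $T$,
\[
\gamma^*(T)\leq(1+cT)\bar\gamma(T),\qquad c^{-1}T^{-m}\leq\bar\gamma(T)\leq cT^{-m}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{The lower bound.} In (E1), take $d=0$, $v=0$ for $t<0$, and $v=y^0$ for $t\geq0$. The loop then has the same $(u,y)$ as in (E2) from $x_0$. If the controller is $T$-settling with gain $\gamma$, truncating $v$ at time $t$ gives $\|u\|_t\leq\gamma\|y^0\|_t$. Lemma \ref{lem5} yields $\gamma\geq\bar\gamma(T)$.

\textbf{The stable case.} In (b), $\gamma_\infty=0$ and $X=Y=0$, so $R(t)=\gamma^2\|y^0\|_t^2-\|u\|_t^2$. The controls of Lemma \ref{lem5} at the level $\bar\gamma(T)$ satisfy (\ref{RC}) for every $\gamma>\bar\gamma(T)$. Theorem \ref{th2} proves (b).

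\textbf{The exponent.} We use the scaling behind Seidman's estimates for fast controls \cite{Seidman88}. Write $x=\sum x_i$ with $x_i\in\mathcal N_i\cap\mathcal N_{i+1}^\perp$. As $T\to0$, uniformly for $s\in[0,1]$,
\[
C\e^{ATs}\sum_iT^{-i}x_i\ \longrightarrow\ \sum_i\frac{s^i}{i!}CA^ix_i .
\]
The limit is an injective linear function of $(x_i)$. So the $L_2$ norm of $C\e^{At}x$, on $[0,T]$ or on either half of it, is comparable to $\sum T^{i+1/2}|x_i|$. The same holds for $B^\T\e^{-A^\T t}p$, with $p=\sum p_j$ decomposed along the spaces $\mathcal M_j$. Now
\[
\lambda_{\min}(W_{\rm c}W_{\rm o})^{-1/2}=\max_{x,p\neq0}\frac{p^\T x}{(x^\T W_{\rm o}x)^{1/2}(p^\T W_{\rm c}p)^{1/2}}.
\]
Use $\phi=1$ for a lower bound on $\bar\gamma$, and the two half intervals for an upper bound. It follows that $\bar\gamma(T)$ is comparable to the largest $T^{-(i+j+1)}$ for which $p_j^\T x_i$ can be nonzero. This is $T^{-m}$.

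\textbf{The upper bound.} Let $T$ be so small that $\bar\gamma(T)\geq\gamma_\infty+1$, and let $\gamma\geq\bar\gamma(T)$. By continuity in $\gamma^{-2}$ on a compact interval containing zero, $Y$ and $P$ are uniformly bounded and $\e^{A_Yt}$ decays uniformly.

Take the control of Lemma \ref{lem5} at the level $\bar\gamma(T)$, and put $D=\|y^0\|_{\min\{t,T\}}$. For $t\leq T$, (\ref{qe}) gives
\[
\|\eta-y^0\|_t\leq cT\big(\|\eta\|_t+\gamma^{-2}\|q\|_t\big),\qquad
|q|_{[0,t]}\leq c\sqrt T\big(\gamma D+\|\eta\|_t\big).
\]
For small $T$, these imply $\|\eta-y^0\|_t\leq cTD$ and $|q|_{[0,t]}^2\leq cT\gamma^2D^2$. After $T$ we have $\dot q=A_Yq$. Hence $\|q\|_t^2+|q(t)|^2\leq cT\gamma^2D^2$ for all $t\geq0$. By Lemma \ref{lem2}(a),
\[
R(t)\geq\big((1-c_6T)\gamma^2-\bar\gamma^2(T)\big)D^2,
\]
where $c_6$ is independent of $T$, $\gamma$ and $x_0$. The coefficient of $D^2$ is positive for $\gamma=(1+c_6T)\bar\gamma(T)$ and small $T$. For fixed $T$, $\|u\|_t+\|y\|_t$ is at most a constant times $D$. So the reserve condition holds, and Theorem \ref{th2} completes (c). Since $\gamma^*$ is nonincreasing, it is finite for every $T>0$.
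\end{proof}

\begin{remark}
By (a), the controller of Theorem \ref{th2}(iii) exists for every $T>0$ once $\gamma$ is large enough. The lower bound uses only noise acting before $T$, so it also applies to laws switched on at $t=0$, such as THF. By (c), the leading term of the optimal level for a short deadline is due to measurement noise alone, and does not depend on $E$ or $H$.
\end{remark}

\subsection{Examples}
\begin{example}
Let $\dot x=-x+u$, $y=x+v$ and $z=u$. Apply Chebyshev's integral inequality to both Gramians, and use $\int\phi\int\phi^{-1}\geq T^2$. This shows that $\phi=1$ is optimal in (\ref{gbar}). Hence
\[
\gamma^*(T)=\frac{1}{\sinh T}.
\]
No LTI controller approaches this value, even with delays. Let $u_0$ be the response of a $T$-settling LTI controller to the noise $\e^{-t}\mathbf 1_{[0,\infty)}$. It is a null control for $x_0=1$. With $v_0=\e^{-t}\mathbf 1_{[0,T)}$, it follows that $\|u_0\|\geq\|v_0\|/\sinh T$. By superposition, the response to $v_0$ is $u_0-\e^{-T}u_0(\cdot-T)$. Applying $\sum_{k=0}^l(-1)^kv_0(\cdot-kT)$ and letting $l\to\infty$ shows that the gain is at least $(1+\e^{-T})\gamma^*(T)$.
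\end{example}

\begin{example}
Consider a single-input plant in controller canonical form, so that $\dot x_i=x_{i+1}$ for $i<n$. Then $\mathcal M_j$ is spanned by the first $n-j$ coordinate vectors. If $y=x_1$, then $\mathcal N_i$ is spanned by the last $n-i$ coordinate vectors, and $\gamma^*(T)$ has order $T^{-n}$.

Now let $n\geq2$ and $y=x_2-s_0x_1$, where $s_0$ is not a pole. Then $\mathcal N_{n-1}$ is spanned by $(1,s_0,\dots,s_0^{n-1})$, which is not orthogonal to $\mathcal M_{n-1}$. So $\gamma^*(T)$ has order $T^{-(2n-1)}$. A single zero raises the exponent from $n$ to $2n-1$, even when it lies in the left half-plane.
\end{example}

\section{Conclusion}
For controllable and observable linear plants with the normalized $H_\infty$ criterion, this paper has characterized the levels above the classical optimum that are compatible with a prescribed settling time. A level is achievable exactly when each initial state has a null control that keeps the reserve positive with a uniform margin. Each such level is achieved by a finite-dimensional, time-invariant, Lipschitz output feedback started at rest. Its settling time is exact and is unchanged by sufficiently small parameter errors. A weighted Gramian formula gives the optimal noise-to-control gain of stable plants, and the leading term of the optimal level for short deadlines in general. The optimal level for controllers that must meet the deadline again after every disturbance is not determined here.

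\end{document}
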